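# Multinomial Logit Contextual Bandits under Relaxed Symmetry: Minimax Regret and the Price of Skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assortment selection under a multinomial logit (MNL) choice model with uniform revenue, $N$ items, assortments of size $K$, and i.i.d. $d$-dimensional features. The feature distribution has skewness $\rho$, meaning that $-x$ is at most $\rho$ times as likely as $x$. Oh and Iyengar (2021) proved $\tilde O(\sqrt{dT})$ regret over $T$ rounds in this setting, treating $\rho$ and a curvature parameter $\kappa$ as constants. We show that for $N\gtrsim K\log K$, polynomially long horizons and $\rho\le\sqrt{T/d}$, the minimax regret is

$$\tilde\Theta\left(\Big(\frac1K+\sqrt{\frac{\min\{\rho,N\}}{NK}}+e^{-N/(2\rho)}\Big)\sqrt{dT}\right).$$

The upper bound needs no curvature assumption, and all of its terms are polylogarithmic in the norm of the parameter. Symmetry is what makes this possible: without it, the minimax regret is $\tilde\Theta(\sqrt{NdT/K})$.

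## 1 Introduction

A recommender system shows a user a few items from a large catalogue and observes which one, if any, is chosen. The MNL contextual bandit models this interaction with item utilities that are linear in observed features. When the objective is the click-through rate, all items carry the same revenue.

For this case, Oh and Iyengar (2021) proposed `DBL-MNL` and proved a $\tilde O(\sqrt{dT})$ regret bound under three assumptions. Features are i.i.d. with second-moment matrix at least $\sigma_0I$. A product of choice probabilities is at least $\kappa$. Finally, the feature distribution satisfies *relaxed symmetry* with a constant $\rho$. Their evidence for optimality is a non-contextual lower bound translated through one-hot features. That instance is neither i.i.d. nor symmetric, so it does not determine the best regret under their assumptions.

Later work reduced the role of $\kappa$, which can be exponentially small in the norm of the parameter. The best known bounds either contain an additive term $d^2/\kappa$ or remove $\kappa$ at the price of a factor $\sqrt N$ (Table 1). We ask what relaxed symmetry itself is worth.

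| | Range of $\rho$ | Regret |
|---|---|---|
| Oh and Iyengar (2021) | constant | $\tilde O(\sqrt{dT}/\kappa)$ |
| Lee and Oh (2024) | any | $\tilde O(d\sqrt{T/K}+d^2/\kappa)$ |
| Zhang and Luo (2024)\* | any | $\tilde O(\mathrm{poly}(K)\sqrt{NdT})$ |
| Han et al. (2025); Zhang et al. (2026) | any | $\tilde O(\sqrt{dT}+d^2/\kappa)$ |
| **This work** | $[1,\ N/K]$ | $\tilde\Theta(\sqrt{dT}/K)$ |
| | $[N/K,\ N/\log K]$ | $\tilde\Theta(\sqrt{\rho dT/(NK)})$ |
| | $[N/\log K,\ N]$ | $\tilde\Theta(e^{-N/(2\rho)}\sqrt{dT})$ |
| | $[N,\ \sqrt{T/d}]$ | $\tilde\Theta(\sqrt{dT})$ |
| | $[\sqrt{T/d},\ \infty]$, $K=1$ | $\tilde\Theta(\min\{\rho d,\sqrt{NdT}\})$ |
| | $[N\sqrt{T/d},\ \infty]$ | $\tilde\Theta(\sqrt{NdT/K})$ |

*Table 1: Regret with uniform revenue. Our rows hold under the conditions of Corollary 1, and the first four coincide for bounded $K$. The starred result assumes that no item outweighs the outside option.*

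We make three contributions.

- We prove lower bounds inside the setting of `DBL-MNL` (Theorem 1). They rise by a factor of $K$ as $\rho$ grows from $N/K$ to $N$. A factor of about $\sqrt K$ is gained in the narrow window $[N/\log K,N]$.
- We show that $\tilde O(\sqrt{dT})$ regret without $\kappa$ is impossible if the skewness is too large. It is also impossible under exact symmetry if revenues may depend on features (Theorem 2).
- We give an algorithm, `SYM-MNL`, that attains every rate claimed in Table 1 (Theorem 3). Under the assumptions of Oh and Iyengar, its regret depends on $\kappa$ only through $\log\log(1/\kappa)$.

## 2 Problem Formulation

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The squared Hellinger distance is $H^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. The letters $c,C$ denote positive universal constants. The notations $\tilde O$ and $\tilde\Theta$ in our results hide powers of $\mathcal L=\log(8BNT)$, with $B$ as in Assumption 1. We omit the round index when it is clear.

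### 2.2 MNL Contextual Bandits

In round $t\in[T]$ the agent sees features $x_1,\dots,x_N\in\mathbb R^d$ and offers $S_t\subseteq[N]$ with $|S_t|\le K$. Item $i$ has utility $u_i=x_i^\top\theta^*$ and weight $v_i=e^{u_i}$. The outside option has $x_0=0$. With $W(S)=1+\sum_{i\in S}v_i$, the user chooses $c_t=i\in S_t\cup\{0\}$ with probability $p(i\mid S_t,\theta^*)=v_i/W(S_t)$.

Every item has revenue 1, so an optimal assortment $S_t^*$ consists of the $K$ heaviest items. The regret is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\frac1{W(S_t)}-\frac1{W(S_t^*)}\Big).$$

Throughout, $T\ge2$ and $N\ge16K\log(2K)$.

**Assumption 1.** Features are drawn i.i.d., across items and rounds, from an unknown distribution $P$ on the unit ball. Also $\|\theta^*\|\le B$ for a known $B\ge1$.

**Assumption 2 (Relaxed symmetry).** $P(-E)\le\rho P(E)$ for every Borel set $E$. Here $\rho\in[1,\infty]$, and $\rho=\infty$ imposes no condition.

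Let $\mathcal R_T^*(\rho)$ be the minimax regret over these instances. The class contains the instances of Oh and Iyengar. Indeed, their curvature condition for singletons gives $|x^\top\theta^*|\le\log(1/\kappa)$, and hence $\|\theta^*\|\le\log(1/\kappa)/\sqrt{\sigma_0}$. Conversely, our hard instances have finite supports spanning $\mathbb R^d$, so each has some $\sigma_0,\kappa>0$.

## 3 Algorithms and Main Results

Define

$$\phi(\rho)=\frac1K+\sqrt{\frac{\min\{\rho,N\}}{NK}}+e^{-N/(2\rho)}.$$

### 3.1 Regret Lower Bounds

**Theorem 1 (Moderate skewness).** If $d\ge2$, $T\ge K^6d^2$ and $B\ge1+4\log K$, then $\mathcal R_T^*(\rho)\ge c\,\phi(\rho)\sqrt{dT}$.

**Discussion of Theorem 1.** Mistakes are expensive when the total weight of the best assortment is small. The classical hard instance therefore gives each item a weight $v\approx1/K$. Relaxed symmetry then forces about $N/\rho$ mirror images of weight $1/v$ into each round. The total weight is about $Kv+N/(\rho v)$, and minimizing over $v\le1$ gives the first two terms of $\phi$. The third term comes from rounds that happen to contain no mirror image.

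**Theorem 2 (Large skewness).** Let $d\ge3$, $T\ge Nd$, $B\ge T^4$ and $N\ge C\log T$.

(a) Put $\chi=1$ if $K=1$, and $\chi=\sqrt{NK}$ otherwise. For $\rho\ge N^2$,
$$\mathcal R_T^*(\rho)\ge c\min\{\rho d/\chi,\ \sqrt{NdT/K}\}.$$

(b) Suppose revenues in $\{0,1\}$ may be a known function of the features. Then the minimax regret for $K=1$ is at least $c\sqrt{NdT}$, even when $\rho=1$.

**Discussion of Theorem 2.** The instance hides a few valuable items among many worthless ones. Part (a) shows that i.i.d. features alone cannot replace the curvature assumption. Part (b) shows that symmetry cannot replace it without uniform revenue.

### 3.2 Algorithm: `SYM-MNL`

Set

$$\Lambda=2d\mathcal L,\qquad s=\frac1{NK^4},\qquad \eta=10^{-3}\sqrt{s/\Lambda},\qquad \gamma=1+\sqrt{\frac{sT}{N\Lambda}},\qquad \beta=28\sqrt{\mathcal L}.$$

Let $\mu=0$ if $\rho\Lambda\le\sqrt{NT\Lambda/K}$, and $\mu=\min\{1/N,\sqrt{K\Lambda/(NT)}\}$ otherwise.

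The algorithm keeps a distribution $\pi_t$ over parameters, with mean $\bar\theta_t$ and covariance $\Sigma_t$. A bar denotes a quantity computed with $\bar\theta_t$ in place of $\theta^*$. Let $G$ consist of the $K$ items with the largest $\bar v_i$, with ties broken by index, and let $k$ be the last of them. Write

$$U=G\setminus\{k\},\quad G_j=U\cup\{j\},\quad \nu=\bar v_k,\quad \bar W=\bar W(G),\quad q=\nu/\bar W\le1/K,$$

and let $A=\{i:\bar v_i\ge s/20\}$. For $j\notin G$, put

$$g_j=\frac{\sqrt\nu-\sqrt{\bar v_j}}{\sqrt{s\,\bar W\,\bar W(G_j)}},\qquad \mu_j=\frac1{2N(1+\gamma g_j(1+g_j))}.$$

> **Algorithm 1: `SYM-MNL`.** Start with $\pi_1$ uniform on the ball of radius $2B$. In round $t$:
>
> **(a)** If $\nu/\bar W^2\le s$, offer $G_j$ with probability $\mu_j$ for each $j\notin G$. Offer $G$ with the remaining probability.
>
> **(b)** Otherwise, if some $i\in A$ has $\|x_i\|_{\Sigma_t}>\eta/\Lambda$, offer $\{i\}$.
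>
> **(c)** Otherwise, offer $G_j$ with probability $\mu$ for each $j\notin A$. Call `MIX` with the remaining probability.
>
> If `MIX` was called, set $\pi_{t+1}=\pi_t$. Otherwise set $\pi_{t+1}(d\theta)\propto\sqrt{p(c_t\mid S_t,\theta)}\,\pi_t(d\theta)$.

Outside step (a), we have

$$\nu>s,\qquad q>s,\qquad \bar W<1/s,\qquad G\subseteq A.\tag{1}$$

The subroutine `MIX` resolves near-ties. Call $i\in A$ *contested* if $|\bar u_i-\bar u_k|\le2\eta$, and put $z_{ij}=(1-q)(x_i-x_j)$. For sets $S,S'$ of size $K$, let $M(S,S')$ match $S\setminus S'$ to $S'\setminus S$ in index order.

Each level $\ell$ stores a set $\Psi_\ell$ of past rounds $\tau$, with matchings $M_\tau$ and responses $Y_{\tau,ij}=\mathbb 1(c_\tau=i)-\mathbb 1(c_\tau=j)$. Define

$$V_\ell=B^{-2}I+\sum_{\tau\in\Psi_\ell}q_\tau\sum_{M_\tau}z_{\tau,ij}z_{\tau,ij}^\top,\qquad \xi_\tau(z)=2z^\top V_\ell^{-1}\sum_{M_\tau}z_{\tau,ij}Y_{\tau,ij}.$$

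The estimate $\hat m_\ell(z)$ of $z^\top\theta^*$ is the sum of the $\xi_\tau(z)$ over $\Psi_\ell$, each clipped to $\pm\|z\|_{V_\ell^{-1}}/\sqrt{\mathcal L}$.

> **Algorithm 2: `MIX`.** Let $\mathcal A_1$ be the family of $K$-subsets of $A$ that differ from $G$ only in contested items. For $\ell=1,\dots,\lceil\log_2T\rceil$:
>
> 1. If some $S,S'\in\mathcal A_\ell$ satisfy $q\beta\sum_{M(S,S')}\|z_{ij}\|_{V_\ell^{-1}}>2^{-\ell}$, take the first such pair. Offer $S\cap S'$ plus one item from each matched pair, chosen by independent fair coins. Store the round in $\Psi_\ell$ and stop.
> 2. Otherwise, let $\mathcal A_{\ell+1}$ contain those $S'\in\mathcal A_\ell$ with $q\sum_{M(S,S')}\hat m_\ell(z_{ij})\le2^{-\ell}$ for all $S\in\mathcal A_\ell$.
>
> If no level stops, offer a surviving assortment, or $G$ if there is none.

### 3.3 Regret Bound for `SYM-MNL`

**Theorem 3 (Regret of `SYM-MNL`).** Under Assumptions 1 and 2,

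$$\mathcal R_T\le C\Big(\phi(\rho)\sqrt{dT\mathcal L^3}+\min\big\{\rho d\mathcal L,\sqrt{NdT\mathcal L/K}\big\}+N^2K^8d^4\mathcal L^4\Big).$$

**Corollary 1 (Minimax regret).** Let $d\ge3$ and $T\ge N^4K^{18}d^7\mathcal L^5$. If $\rho\le\sqrt{T/d}$ and $B\ge1+4\log K$, then

$$c\,\phi(\rho)\sqrt{dT}\le\mathcal R_T^*(\rho)\le C\phi(\rho)\sqrt{dT\mathcal L^3}.$$

If $B\ge T^4$, the last two rows of Table 1 also hold.

**Discussion of Theorem 3.** For symmetric features, the rate $\sqrt{dT}$ can be improved by a factor of $K$ and no further. For $N\le\rho\le\sqrt{T/d}$, the rate $\sqrt{dT}$ is optimal. In both cases $\kappa$ disappears, and taking $\mu=0$ attains the rate without knowledge of $\rho$.

The result has three limitations. The horizon must exceed a large polynomial. `MIX` enumerates assortments, so the algorithm establishes attainability and is not practical. For $K\ge2$ and $\sqrt{T/d}\ll\rho\ll N\sqrt{T/d}$, our bounds do not match.

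### 3.4 Proof Outline of Theorem 3

The updates of $\pi_t$ share an information budget of order $\Lambda$. Step (a) handles rounds in which the last slot matters so little that crude exploration is affordable. Step (b) ensures that the utilities in $A$ are known to accuracy $\eta$. `MIX` then competes with the best assortment in $A$, at a cost governed by the inverse of the total weight. Symmetry bounds the second moment of that inverse by $C\phi(\rho)^2$.

The remaining danger is an item outside $A$ that is predicted to be worthless but is in fact good. Its mirror image is predicted to be excellent but is not. The algorithm readily offers this mirror image, and the feedback exposes the error. Mirror images are at most $\rho$ times rarer, so all overlooked items together cost $O(\rho\Lambda)$.

## Appendix A: Related Work

The closest upper bounds appear in Table 1. Chen and Wang (2017) use weights near $1/K$ to prove an $\Omega(\sqrt{NT})$ lower bound. Chen, Wang, and Zhou (2018) use weights near 1 and exponentially many items to prove $\Omega(d\sqrt T/K)$. Theorem 1 moves between these two scales subject to i.i.d. sampling and symmetry. Theorem 2 builds on the logistic instances of Dong, Ma, and Van Roy (2019), in which one good action hides among uninformative ones.

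Lee and Oh (2024, Theorem 1) state an $\Omega(d\sqrt{T/K})$ lower bound for $B=1$, outside our distributional assumptions. We do not use it, and its dependence on $K$ conflicts with our analysis. For $B=1$, every item lies in $A$ and $\bar W(U)\ge K/e^2$. Our proof then gives a leading term $\tilde O(\sqrt{dT}/K)$ for any feature sequence fixed in advance.

Several of our tools are known. Oh, Iyengar, and Zeevi (2020) use reflection under relaxed symmetry to compare covariance matrices. We use it to charge regret in one context to information in another. The levels of `MIX` follow Auer (2002), as adapted to assortments by Oh and Iyengar (2021). Its coin flips are a form of interleaving (Radlinski et al. 2008), and its clipping follows heavy-tailed bandits (Shao et al. 2018). Step (a) is inverse-gap weighting (Abe and Long 1999; Foster and Krishnamurthy 2021). The Hellinger bound for tempered posteriors is standard (Zhang 2006).

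## Appendix B: Proof of Theorem 1

**Instances.** Let $D=d-1$ and $\lambda=N/\rho$, and let $e_0,\dots,e_D$ be the standard basis. We choose $v\in[1/K,1]$, $n\ge d^2$ and $m\ge0$ below. Put $\epsilon=\frac14\sqrt{D/n}$ and

$$\theta_\omega=4\Big(e_0\log v+\epsilon\sum_{b=1}^D\omega_be_b\Big),\qquad\omega\in\{\pm1\}^D.$$

Then $\|\theta_\omega\|\le1+4\log K$.

With probability $K/(8N)$, an item is a *test* $(e_0+e_b)/4$ for a uniform $b\in[D]$. Otherwise it is *neutral*, $e_0/4$, or a *filler*, $e_0$. The respective weights are $ve^{\epsilon\omega_b}$, $v$ and $v^4$. Each item is then independently *mirrored*, that is, multiplied by $-1$, with probability $1/(1+\rho)$. Assumption 2 holds.

**Regret in one round.** Call an item *heavy* if it is mirrored and $v<1$. Let $E$ be the event that

- at most $K$ items are tests or heavy,
- at most $m$ items are heavy, and
- at least $K$ items are neutral and not heavy.

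This event does not depend on $\omega$. We use fillers only when $m=0$. On $E$, therefore,

$$W(S^*)=1+Kv+\sum_i(v_i-v)_+\le\hat W:=1+2Kv+2m/v.$$

Every feasible $S$ has $W(S)\le1+Kv+\sum_{i\in S}(v_i-v)$, so

$$W(S^*)-W(S)\ge\sum_{i\notin S}(v_i-v)_++\sum_{i\in S}(v-v_i)_+ .$$

Call an unmirrored test of coordinate $b$ *misplaced* if it is offered when $\omega_b=-1$ or omitted when $\omega_b=1$. On $E$, each misplaced test contributes at least $v\epsilon/(2\hat W^2)$ to the regret.

**Information.** Shifting utilities by $\delta_i\in[-1,1]$ changes the choice distribution by a KL divergence of $\log\mathbb E e^{\delta_{c_t}}-\mathbb E\delta_{c_t}\le\mathbb E\delta_{c_t}^2$. Suppose that, under every $\omega$, the user chooses tests (mirrored or not) at most $n$ times in expectation. Let $\omega^b$ be $\omega$ with coordinate $b$ flipped. By the chain rule, the laws of the history satisfy

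$$\sum_b\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^b})\le4\epsilon^2n=D/4.$$

By Pinsker's inequality, their total variation distance averages at most $1/2$ over $b$.

Fix the current features, which are independent of the past. The probabilities of misplacing a given test of coordinate $b$ under $\omega$ and $\omega^b$ sum to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^b})$. Let $p_E$ be the probability of $E$ given that item 1 is an unmirrored test. For each $b$, the expected number of unmirrored tests of coordinate $b$, counted on $E$, is at least $Kp_E/(16D)$. Averaging over $\omega$ gives

$$\max_\omega\mathcal R_T\ge c\,p_E\,\frac{Kv}{\hat W^2}\,T\sqrt{D/n}.\tag{2}$$

**First term of $\phi$.** Take no fillers, $v=1$, $m=0$ and $n=T$. Markov's inequality gives $p_E\ge7/8$, and $\hat W\le3K$. So (2) is at least $c\sqrt{dT}/K$.

**Second term.** If $\lambda>K/8$ or $\lambda<1$, this term is at most a constant times one of the other two. Otherwise take no fillers, $v=\sqrt{\lambda/K}$, $m=4\lambda$ and $n=T$. Among the other $N-1$ items, the expected number of tests or heavy items is at most $K/4$, and the expected number of heavy items is at most $\lambda$. Thus $p_E\ge1/2$. Since $\hat W\le11\sqrt{K\lambda}$, (2) is at least $c\sqrt{dT/(K\lambda)}$.

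**Third term.** Let $r=e^{-\lambda}$. We may assume $K\ge2$ and $r\ge K^{-2}$, since otherwise the first term dominates. Then $\lambda\le2\log K$ and $\rho\ge8K$. Take $v=1/K$, $m=0$ and $n=15rT$. Make an item neutral with probability $8K/N$, and give the remaining probability to fillers.

We may also assume $\mathcal R_T\le\sqrt{rDT}$ under every $\omega$, as otherwise we are done. To bound the number of chosen tests, consider three kinds of rounds.

- No mirrored filler is available. This has probability at most $e^{-(N-9K)/(1+\rho)}\le e^{2-\lambda}\le8r$.
- A mirrored filler is offered. It has weight $K^4$, so a test is chosen with probability at most $2/K^2\le2r$.
- A mirrored filler is available but none is offered. The regret is at least $\frac1{1+2K^2}-\frac1{1+K^4}\ge\frac1{5K^2}$. The expected number of such rounds is therefore at most $5K^2\sqrt{rDT}\le5rT$.

The total is at most $n$, so (2) applies.

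None of the other $N-1$ items is mirrored with probability at least $r$. Independently, they include fewer than $K$ tests and at least $K$ neutral items with probability at least $1-\frac18-\frac14$, by the Markov and Chebyshev inequalities. Thus $p_E\ge r/2$. Since $\hat W=3$, (2) is at least $c\sqrt{rdT}$. ∎

## Appendix C: Proof of Theorem 2

**Instances for (a).** Let $D=\lfloor(d-1)/2\rfloor$, $c_0=1/100$, and

$$n=\Big\lfloor K\min\big\{\rho/\chi,\sqrt{NT/(KD)}\big\}\Big\rfloor,\qquad T_0=\Big\lfloor\frac{c_0n^2D}{NK}\Big\rfloor\le T.$$

Then $N\le n\le\min\{\rho,T^2\}$. Also $n/K\ge\sqrt N-1$, which exceeds any prescribed constant when $C$ is large. It suffices to prove regret at least $cnD/K$ in the first $T_0$ rounds.

Take $D$ mutually orthogonal planes orthogonal to $e_0$, which we call *blocks*. Let $w_{b1},\dots,w_{bn}$ be equally spaced unit vectors in block $b$. Draw $j_1,\dots,j_D$ independently and uniformly from $[n]$. With $m=n^2\log T$, set

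$$\theta^*=\sqrt2\,m\Big(-e_0+\sum_bw_{bj_b}\Big),\qquad \|\theta^*\|\le2NKT\log T\le T^4.$$

With probability $1/4$, an item is a uniformly random *candidate* $y_{bj}=(e_0+w_{bj})/\sqrt2$. Otherwise it is the *safe* item $e_0\log(2K)/(\sqrt2m)$, which has weight $1/(2K)$. If a coordinate is unused, give the safe item a small entry there. Each item is mirrored with probability $1/(1+\rho)$.

Call $y_{bj_b}$ a *needle*. It has weight 1. The other candidates are *duds*, and have weight at most $T^{-8}$ because $1-\cos(2\pi/n)\ge8/n^2$.

**An idealized experiment.** Modify the user so that duds are never chosen. If mirrored duds are offered, let the user choose among them only, in proportion to their weights. This changes each choice distribution by at most $T^{-5}$ in total variation. The expected regret, still computed with the true weights, changes by at most 1. Let $\mathcal R$ be its value over $T_0$ rounds in the modified experiment.

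Call each offer of a vector $\pm y_{bj}$ a *query*. After each round, give the agent the following information:

- whether $j=j_b$, for each query;
- the value of $j_b$, once block $b$ has received $n/2$ queries;
- the values $j_b$ for the blocks involved, if two or more mirrored candidates were offered together.

A block is *open* until $j_b$ is hit or disclosed. The user's choices can be simulated from this information. Hence, given the past, $j_b$ is uniform over more than $n/2$ values in each open block.

Let $Q$ count all queries, and let $F$ count the blocks closed by round $T_0$. The three ways of closing a block give

$$\mathbb EF\le\frac{2\,\mathbb EQ}n+\frac{2\,\mathbb EQ}n+\mathbb 1(K\ge2)\frac{T_0N^2}{\rho^2}\le\frac{4\,\mathbb EQ}n+c_0D.$$

**Queries are costly.** Call a round *plain* if it has no mirrored item, no needle, and at least $K$ safe items. In a plain round $W(S^*)=3/2$, and each query costs at least $1/(9K)$. By Hoeffding's inequality, a round fails to be plain with probability at most $N/\rho+N/n+e^{-N/8}\le3N/n$. Therefore

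$$\mathbb EQ\le9K\mathcal R+3KT_0N/n\le9K\mathcal R+3c_0nD.$$

Either $\mathcal R>c_0nD/K$, in which case we are done, or $\mathbb EF\le49c_0D\le D/2$.

**Open blocks are costly.** Suppose $O$ blocks are open. The next round has no mirrored item and exactly one needle, belonging to an open block, with probability at least

$$N\cdot\frac12\cdot\frac O{4nD}\Big(1-\frac N\rho-\frac N{4n}\Big)\ge\frac{NO}{16nD}.$$

In such a round $W(S^*)\le5/2$, so omitting the needle costs at least $2/25$. Offering it closes a block, which happens at most $D$ times. Hence

$$\mathcal R\ge\frac2{25}\Big(\frac{NT_0}{32n}-D\Big)\ge\frac{cnD}K.$$

**Part (b).** Take $n=\lfloor\sqrt{NT/D}\rfloor$, mirror with probability $1/2$, and give revenue 0 to exactly the mirrored items. Now call a round plain if it has an unmirrored safe item and no unmirrored needle. This fails with probability at most $(5/8)^N+N/n\le3N/n$, and a query in a plain round costs more than $1/9$.

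A round has exactly one unmirrored needle, belonging to an open block, with probability at least $NO/(16nD)$. Omitting that needle costs at least $1/6$, whatever mirrored items are present. The bounds on $\mathbb EF$, $\mathbb EQ$ and $\mathcal R$ therefore hold unchanged. ∎

## Appendix D: Proof of Theorem 3

Define the information of an assortment by

$$I_t(S)=\int H^2\big(p(\cdot\mid S,\theta^*),p(\cdot\mid S,\theta)\big)\,\pi_t(d\theta).$$

Let $J_t=0$ if `MIX` is called, and $J_t=I_t(S_t)$ otherwise. Write $\mathbb E_t$ for expectation given the past and the current features. The following lemmas are proved in Appendix E.

**Lemma 1.** We have $\mathbb E\sum_tJ_t\le2\Lambda$. Moreover, the event $\mathcal E$ that $|x^\top(\bar\theta_t-\theta^*)|\le\Lambda\|x\|_{\Sigma_t}$ for all $t$ and $x$ has probability at least $1-1/T$.

**Lemma 2.** In step (a), the conditional expected regret is at most $C(Ks/\gamma+NK\gamma\,\mathbb E_tJ_t)$.

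**Lemma 3.** In step (b), $J_t\ge cs\eta^2/\Lambda^2$.

On $\mathcal E$, step (c) has $|\bar u_i-u_i|\le\eta$ for every $i\in A$. Let $S^\circ$ be the best assortment contained in $A$, and put

$$\Delta(S)=q(1-q)\Big(\sum_{i\in S^\circ}u_i-\sum_{i\in S}u_i\Big).$$

**Lemma 4.** On $\mathcal E$, each call to `MIX` satisfies $1/W(S_t)-1/W(S^\circ)\le2\Delta(S_t)/\bar W(U)$. Moreover, $\mathbb E\big[\mathbb 1_{\mathcal E}\sum_{\text{calls}}\Delta(S_t)^2\big]\le Cd\mathcal L^3$.

**Lemma 5.** In every round, $\mathbb E\,\bar W(U)^{-2}\le C\phi(\rho)^2$.

**Lemma 6.** Let $\Gamma_t=1/W(S^\circ)-1/W(S^*)$ if $\mathcal E$ holds and round $t$ uses step (c), and $\Gamma_t=0$ otherwise. Then $\mathbb E\Gamma_t\le8e\min\{\rho,1/\mu\}\,\mathbb EJ_t$.

We now sum the regret by step. By Lemmas 1 and 2, step (a) contributes at most

$$C(KsT/\gamma+NK\gamma\Lambda)\le C(\sqrt{T\Lambda}/K+NK\Lambda).$$

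By Lemmas 1 and 3, step (b) is used at most $C\Lambda^4/s^2=CN^2K^8\Lambda^4$ times in expectation. The failure of $\mathcal E$ contributes at most 1.

On $\mathcal E$, split the regret of step (c) into $\Gamma_t$ and the regret against $S^\circ$. By Lemmas 4 and 5 and the Cauchy–Schwarz inequality, calls to `MIX` contribute at most $C\phi(\rho)\sqrt{dT\mathcal L^3}$ to the latter. Each offer of a set $G_j$ contributes at most

$$1-\frac{W(U)}{W(S^\circ)}\le1-e^{-2\eta}(1-q)\le\frac3K.$$

By Lemmas 1 and 6, these offers and the terms $\Gamma_t$ together cost at most

$$\frac{3\mu NT}K+16e\Lambda\min\{\rho,1/\mu\}\le C\min\{\rho\Lambda,\sqrt{NT\Lambda/K}\}+CN\Lambda.$$

Adding the contributions proves the theorem. ∎

**Proof of Corollary 1.** The condition on $T$ makes the last term of Theorem 3 at most $\sqrt{dT\mathcal L^3}/K$. If $\rho\le N$, that term also dominates $\rho d\mathcal L$. If $N\le\rho\le\sqrt{T/d}$, then $\phi(\rho)\ge e^{-1/2}$ and $\rho d\le\sqrt{dT}$. Theorem 1 gives the matching lower bound.

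For the last two rows of Table 1, note that $\rho\ge\sqrt{T/d}\ge N^2$. If $N\ge C\log T$, Theorem 2(a) matches Theorem 3. Otherwise Theorem 1 does so, since then $\sqrt{NdT/K}=\tilde O(\sqrt{dT})$. ∎

## Appendix E: Proofs of Lemmas for Theorem 3

MNL likelihoods are log-concave. Hence $\pi_t$ and its one-dimensional marginals are log-concave, and Lemma 7 in Appendix F applies to them.

### Proof of Lemma 1

Let

$$Z_t=\int\prod_\tau\sqrt{\frac{p(c_\tau\mid S_\tau,\theta)}{p(c_\tau\mid S_\tau,\theta^*)}}\;\pi_1(d\theta),$$

where the product runs over rounds $\tau<t$ in which $\pi$ was updated. Just before $c_t$ is drawn, $Z_{t+1}/Z_t$ has conditional mean $1-J_t/2$.

The ball of radius $1/T$ around $\theta^*$ has prior mass $(2BT)^{-d}$, and the product is at least $1/e$ on it. Jensen's inequality gives

$$-\Lambda\le\mathbb E\log Z_{T+1}\le-\tfrac12\,\mathbb E\sum_tJ_t.$$

Since $Z_t$ is a nonnegative supermartingale, $\max_tZ_t\le T$ with probability at least $1-1/T$. In that case every half of the small ball has $\pi_t$-mass at least $(2BT)^{-d}/(2eT)$.

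Write $|x^\top(\theta^*-\bar\theta_t)|=y\|x\|_{\Sigma_t}$. On one half of the ball, $|x^\top(\theta-\bar\theta_t)|\ge y\|x\|_{\Sigma_t}$. By Lemma 7, this half has mass at most $e^{1-y}$. Thus $y\le2+\log(2T)+d\log(2BT)\le\Lambda$. ∎

### Proof of Lemma 2

**The error of the mean.** Let $p$ and $\bar p$ be the choice distributions of $S$ under $\theta^*$ and $\bar\theta_t$, and put $h(S)=H(p,\bar p)$. We first show that

$$h(S)^2\le2eK\,I_t(S).\tag{3}$$

For outcomes $i\ne j$, let $\delta_{ij}(\theta)$ be the distance from $(\sqrt{p_i},\sqrt{p_j})$ to the line spanned by $\big(\sqrt{p(i\mid S,\theta)},\sqrt{p(j\mid S,\theta)}\big)$. This is at most $H(p,p(\cdot\mid S,\theta))$. It depends only on $(x_i-x_j)^\top\theta$, and it grows as that number moves away from its true value.

By Lemma 7, $\delta_{ij}(\theta)\ge\delta_{ij}(\bar\theta_t)$ with $\pi_t$-probability at least $1/e$. So $\delta_{ij}(\bar\theta_t)^2\le eI_t(S)$. Lagrange's identity now gives (3):

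$$h(S)^2\le2\Big(1-\big(\textstyle\sum_i\sqrt{p_i\bar p_i}\big)^2\Big)=2\sum_{i<j}(\bar p_i+\bar p_j)\,\delta_{ij}(\bar\theta_t)^2\le2eK\,I_t(S).$$

**Reduction to swaps.** For $i\in G$ and $j\notin G$, define

$$a_j=\frac{v_j}{W(G)W(G_j)},\qquad b_{ij}=\frac{v_i}{W(G)W(G_j)},\qquad \epsilon_j^2=\frac{h(G)^2+h(G_j)^2}s.$$

Both $a_j$ and $b_{ij}$ are probabilities of single outcomes under the product of the choice distributions of $G$ and $G_j$. Since $H^2$ is subadditive over products, their square roots are within $\sqrt s\,\epsilon_j$ of the barred versions. We also have

$$\bar a_j\le\nu/\bar W^2\le s,\qquad \sqrt{\bar b_{ij}}\ge\sqrt{\bar b_{kj}}=\sqrt{\bar a_j}+\sqrt s\,g_j.$$

Match $G\setminus S^*$ with $S^*\setminus G$. Because $W(S^*)\ge W(G_j)$, the regret of $G$ is at most the sum of $a_j-b_{ij}$ over matched pairs. With $y_j=2N\gamma\mu_j$, we claim

$$a_j-b_{ij}\le C\big(s/\gamma+sy_j\epsilon_j^2+h(G)^2\big).\tag{4}$$

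We may assume $a_j>b_{ij}$. Then $g_j<2\epsilon_j$ and $a_j-b_{ij}\le4s\epsilon_j(1+\epsilon_j)$.

If $g_j\le2$, then $y_j\ge\frac14\min\{\gamma,1/g_j\}\ge\frac18$. Also $\epsilon_j\le1/\gamma+2\min\{\gamma,1/g_j\}\epsilon_j^2$. Together these give (4).

If $g_j>2$, then $\bar b_{kj}>4s\ge4\nu/\bar W^2$, so $\bar W(G_j)<\bar W/4$. This forces $\nu>3\bar W/4$ and hence $1/\bar W<4s/3$. Therefore

$$a_j\le1/W(G)\le2/\bar W+2h(G)^2\le3s+2h(G)^2.$$

Since $y_j\epsilon_j^2\ge\epsilon_j^2/(2g_j^2)\ge1/8$, (4) follows again.

**Summation.** Offering $G_j$ in place of $G$ adds regret

$$b_{kj}-a_j\le2s(1+g_j+\epsilon_j)(g_j+2\epsilon_j)\le Cs\big(g_j(1+g_j)+1/\gamma+\gamma\epsilon_j^2\big).$$

We have $\mu_jg_j(1+g_j)\le1/(2N\gamma)$. The set $G$ is offered with probability at least $1/2\ge\sum_j\mu_j$. So both $s\sum_j\mu_j\epsilon_j^2$ and $h(G)^2/2$ are at most $\mathbb E_th(S_t)^2$. The conditional regret is thus at most $C(Ks/\gamma+N\gamma\,\mathbb E_th(S_t)^2)$, and (3) completes the proof. ∎

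### Proof of Lemma 3

Let $\zeta=\eta/\Lambda$. By (1), $|\bar u_i|\le\log(20/s)$. By Lemma 7, each of the events $x_i^\top\theta\ge\bar u_i+\zeta/6$ and $x_i^\top\theta\le\bar u_i-\zeta/6$ has $\pi_t$-probability at least $1/e-1/6>1/5$. On one of them, an interval of length $\zeta/6$ adjacent to $\bar u_i$ separates $x_i^\top\theta$ from $u_i$.

For a singleton of utility $u$, the square roots of the choice probabilities are $\cos\psi(u)$ and $\sin\psi(u)$, where $\psi(u)=\arctan e^{u/2}$. On the separating interval, $\psi'(u)=1/(4\cosh(u/2))\ge c\sqrt s$. Hence $H\ge c\sqrt s\,\zeta$ on that event. ∎

### Proof of Lemma 4

Generate the coins and the user's choice in a round stored at level $\ell$ from an independent seed indexed by the round and the level. Algorithm 1 ignores all feedback obtained by `MIX`. We may therefore condition on the features and on all randomness outside `MIX`. This fixes every input to `MIX` and determines $\mathcal E$, which we assume holds.

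**Comparable weights.** If $i\in G\setminus S^\circ$ and $j\in S^\circ\setminus G$, then $\bar u_j\le\bar u_k\le\bar u_i\le\bar u_j+2\eta$. Hence $S^\circ\in\mathcal A_1$. Write $e^{\pm a}$ for a factor in $[e^{-a},e^a]$. For $S\in\mathcal A_1$ and contested $i\in S$,

$$v_i=\nu e^{\pm3\eta},\qquad W(S)=\bar We^{\pm5\eta},\qquad W(S\setminus\{i\})=(1-q)\bar We^{\pm5\eta}.\tag{5}$$

In particular, $v_i-v_j=\nu e^{\pm3\eta}(u_i-u_j)$ for contested $i,j$. Since $\bar W(U)=(1-q)\bar W$, the first claim follows. Also $\Delta\le1$ on $\mathcal A_1$.

**Mixing.** With $u^\circ=\min_{i\in S^\circ}u_i$, we have $\Delta(S)=q(1-q)\sum_{i\in S\triangle S^\circ}|u_i-u^\circ|$. Any mixture $S''$ of $S$ and $S'$ formed by `MIX` lies in $\mathcal A_1$. Both $S''\triangle S^\circ$ and $S\triangle S'$ are contained in $(S\triangle S^\circ)\cup(S'\triangle S^\circ)$. Consequently,

$$\Delta(S'')\le\Delta(S)+\Delta(S'),\qquad q\sum_{M(S,S')}|z_{ij}^\top\theta^*|\le\Delta(S)+\Delta(S').\tag{6}$$

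For a matched pair $(i,j)$, let $W'$ be one plus the weight in the other slots. It is independent of this pair's coin. By (5),

$$\mathbb EY_{ij}=\frac{v_i-v_j}2\,\mathbb E\frac{W'}{(W'+v_i)(W'+v_j)}=\frac q2\,z_{ij}^\top\theta^*\,e^{\pm18\eta},\qquad \mathbb EY_{ij}^2\le2q.\tag{7}$$

**Size of a level.** Since $qK\le1$, the Cauchy–Schwarz inequality shows that a stored round has $q\sum\|z_{ij}\|^2_{V_\ell^{-1}}>4^{-\ell}/\beta^2$. It therefore multiplies $\det V_\ell$ by at least $1+4^{-\ell}/\beta^2$. The total increase of $\log\det V_\ell$ is at most $d\log(1+4B^2T)\le\Lambda$. Thus

$$|\Psi_\ell|\le2\beta^24^\ell\Lambda.\tag{8}$$

**Accuracy.** We prove by induction on $\ell$ that, apart from a small failure probability, every call reaching level $\ell$ satisfies

$$S^\circ\in\mathcal A_\ell,\qquad \Delta(S)\le4\cdot2^{-\ell}\ \text{ for all }S\in\mathcal A_\ell.\tag{9}$$

This holds for $\ell=1$. Condition on the seeds of levels below $\ell$, and suppose (9) holds. The families $\mathcal A_\ell$, the stored rounds, their matchings and $V_\ell$ are then fixed. The responses at level $\ell$ are independent across rounds.

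Fix a call and a nonzero $z=z_{ij}$, and write $\sigma=\|z\|_{V_\ell^{-1}}$. At most one response is nonzero in each round, so (7) gives $\sum_\tau\mathbb E\xi_\tau(z)^2\le8\sigma^2$.

By (1), (6) and (9), each stored round has $q_\tau\sum_{M_\tau}(z_{\tau,ij}^\top\theta^*)^2\le64\cdot4^{-\ell}/s$. Using (7), the Cauchy–Schwarz inequality and (8),

$$\Big|\sum_\tau\mathbb E\xi_\tau(z)-z^\top\theta^*\Big|\le B^{-2}|z^\top V_\ell^{-1}\theta^*|+20\eta\sigma\sqrt{64\cdot4^{-\ell}|\Psi_\ell|/s}\le\sigma+\frac{\beta\sigma}4.$$

Clipping at $\sigma/\sqrt{\mathcal L}$ shifts the total mean by at most $8\sigma\sqrt{\mathcal L}$. After division by the clipping level, the summands lie in $[-1,1]$ and their second moments sum to at most $8\mathcal L$. A Chernoff bound using $e^y\le1+y+y^2$ shows that $\hat m_\ell(z)$ is within $12\sigma\sqrt{\mathcal L}$ of its mean, except with probability $2e^{-4\mathcal L}$. Altogether,

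$$|\hat m_\ell(z)-z^\top\theta^*|\le(21\sqrt{\mathcal L}+\beta/4)\sigma=\beta\sigma.$$

When these bounds hold, every estimated difference in step 2 of `MIX` has error at most $2^{-\ell}$. So $S^\circ$ survives, and every survivor has $\Delta\le2\cdot2^{-\ell}$. This is (9) at level $\ell+1$. A union bound over levels, calls and item pairs gives total failure probability at most $1/T$.

**Conclusion.** Outside the failure event, a round in $\Psi_\ell$ has $\Delta(S_t)\le8\cdot2^{-\ell}$ by (6). A call that passes all levels has $\Delta(S_t)\le2/T$. By (8),

$$\mathbb E\sum_{\text{calls}}\Delta(S_t)^2\le128\beta^2\Lambda\lceil\log_2T\rceil+5\le Cd\mathcal L^3.\qquad∎$$

### Proof of Lemma 5

The claim is immediate if $K=1$ or $\rho\ge N$, because then $\phi(\rho)\ge e^{-1/2}$. Otherwise $\bar W(U)\ge\bar W/2$, and it suffices to bound $\mathbb E\bar W^{-2}$.

Condition on the past, so that the $\bar u_i$ are i.i.d. Choose $m\ge0$ with $\mathbb P(|\bar u_i|\le m)\ge K/N$ and $\mathbb P(|\bar u_i|\ge m)\ge1-K/N$. Let $X$ count the items with $\bar u_i\ge-m$, and let $Z$ count those with $\bar u_i\ge m$. Both are binomial, with $\mathbb EX\ge K$. Assumption 2 gives $\mathbb EZ\ge(N-K)/(1+\rho)\ge N/(4\rho)$.

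The weight $\bar W$ is at least $\min\{K,X\}e^{-m}$ and at least $\min\{K,Z\}e^m$. Hence $\bar W^2\ge\min\{K,X\}\min\{K,Z\}$. Using $\mathbb P(X<K/2)\le e^{-K/8}$ and $\mathbb E\frac1{Z+1}\le\frac1{\mathbb EZ}$, we obtain

$$\mathbb E\bar W^{-2}\le e^{-K/8}+e^{-(N-K)/(1+\rho)}+\frac2K\Big(\frac1K+\frac{8\rho}N\Big).$$

Let $\lambda=N/\rho$. If $\lambda\ge8\log K$, the middle term is at most $K^{-2}$. Otherwise $\rho\ge2K$, and

$$\lambda-\frac{N-K}{1+\rho}=\frac{\lambda+K}{1+\rho}\le2,$$

so the middle term is at most $e^{2-\lambda}$. ∎

### Proof of Lemma 6

In step (c), call $j\notin A$ *overlooked* if $v_j\ge\nu/2$ and $W(U)\le2\bar W$. Put

$$f_j=\frac{v_j}{W(U)(W(U)+v_j)}$$

for overlooked $j$, and $f_j=0$ in all other cases. Given the past, $f_j$ is a function of the current features $X=(x_1,\dots,x_N)$.

On $\mathcal E$, each $j\in S^*\setminus A$ is at least as heavy as some item of $G$, and so is overlooked. The map $y\mapsto1/W-1/(W+y)$ is subadditive, and $W(S^\circ)\ge W(U)$. Hence $\Gamma_t\le\sum_jf_j$. By Lemma 7, each $j\notin A$ satisfies

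$$\pi_t\big(e^{x_j^\top\theta}\le s/20\big)\ge1/e.\tag{10}$$

**Direct exploration.** If $j$ is overlooked, its true probability of being chosen from $G_j$ is

$$p=\frac{v_j}{W(U)+v_j}\ge\frac q5\ge\frac s5.$$

On the event in (10), the corresponding probability under $\theta$ is at most $s/20\le p/4$, so $H^2\ge p/4$. Thus $I_t(G_j)\ge p/(4e)\ge f_j/(4e)$. This gives $\mu\sum_jf_j\le4e\,\mathbb E_tJ_t$.

**Reflection.** Let $X^j$ be $X$ with $x_j$ replaced by $-x_j$, and suppose $j$ is overlooked in $X$. By (1), $X^j$ belongs to the set

$$F_j=\{\text{item }j\text{ is the only item with predicted weight above }1/s\}.$$

On the features $X^j$, the algorithm uses step (a) and offers $U\cup\{j\}$ with probability at least $1/2$. The true probability of the outside option is then

$$p_0=\frac1{W(U)+1/v_j}\ge\frac1{2\bar W+2/\nu}\ge\frac s4,$$

where all quantities on the right refer to $X$. On the event in (10), the corresponding probability under $\theta$ is at most $e^{x_j^\top\theta}\le p_0/4$. Moreover, $p_0=v_j/(1+W(U)v_j)\ge f_j$.

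Write $J(X)$ for $\mathbb E_tJ_t$ as a function of the features. We have shown that

$$f_j(X)\le8e\,J(X^j)\,\mathbb 1(X^j\in F_j).$$

By Assumptions 1 and 2, the law of $X^j$ is at most $\rho$ times the law of $X$. The sets $F_j$ are disjoint. Summing over $j$ therefore gives $\mathbb E\sum_jf_j\le8e\rho\,\mathbb EJ_t$. ∎

## Appendix F: Other Lemmas

**Lemma 7 (Lovász and Vempala 2007, Lemmas 5.4, 5.5 and 5.7).** Let $X$ be a real random variable with a log-concave density, mean $m$ and standard deviation $\sigma$. Then $\mathbb P(X\ge m)$ and $\mathbb P(X\le m)$ are both at least $1/e$, the density is at most $1/\sigma$, and $\mathbb P(|X-m|\ge y\sigma)\le e^{1-y}$ for all $y\ge0$.
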